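# A Phase Transition in the Cost of Safe Exploration in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained Markov decision processes with adversarial losses, in which expected costs must stay below their thresholds in every episode. Starting from a baseline policy with margin $d$, Zuo and Stradi (2026) attain regret $\widetilde O(\sqrt T/\rho+1/(d\rho))$, where $\rho$ is the Slater margin. They prove that this is optimal even when $\rho$ is known. Their expected costs are conditional on the entire past. We determine the optimal regret when the conditioning lags by $w$ episodes.

For known $\rho$, there is a phase transition at $w=\widetilde\Theta(1/\rho^2)$. Below it, the optimal regret is unchanged. Above it, and in particular for unconditional expectations, the additive term falls to $\rho^{-2}\log(1+\rho/d)$, an exponential improvement in $d$. If only a lower bound $\rho_0\le\rho$ is known, the transition is at $\widetilde\Theta(1/\rho_0^2)$ and the optimal additive term is $\rho_0^{-2}\log(1+\rho_0^2/(d\rho))$.

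The upper bound rests on a randomized schedule that grows the safety margin geometrically without certifying any policy. The schedule applies to arbitrary model classes, and we prove that its growth rate is exactly optimal when the baseline is uninformative.

## 1 Introduction

Constrained Markov decision processes (CMDPs) model learning problems in which a loss is minimized while expected costs are kept below given thresholds. When each episode affects a different user, a bound on the total cost is not enough, because it allows early users to pay for later ones. One then asks that the constraints hold in every episode.

The usual starting point is a baseline policy that satisfies the constraints with a known margin $d$. The learner mixes it with an exploratory policy, which may be infeasible but is executed rarely. The margin $d$ can be far smaller than the Slater margin $\rho$, the best margin of any policy. Zuo and Stradi (2026) showed that the optimal regret is $\widetilde\Theta(\sqrt T/\rho+1/(d\rho))$. The second term is discouraging. A system that runs close to its limits has a tiny $d$, and it then suffers linear regret for about $1/(d\rho)$ episodes.

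This conclusion concerns one particular expectation. It averages over the mixing coin of the current episode and conditions on everything earlier. An individual user may care only about the unconditional expected cost of their episode. Between these extremes is an auditor who knows the true model and sees all the learner's data and coins, but with a delay. We call a learner *safe with lag $w$* if the expected cost of each episode $t$, given everything up to episode $t-w$, is below the thresholds. Lag one is the standard notion of hard constraints. We ask the following question.

> *Is the cost $1/(d\rho)$ inherent in protecting every episode, or does it depend on the information against which the protection must hold?*

It depends on that information sharply. Suppose the learner knows a number $\rho_0\in[d,\rho]$. The choice $\rho_0=d$ is always valid. Up to a critical lag of order $1/\rho_0^2$, the cost $1/(d\rho)$ is unavoidable. Beyond that lag, which depends on neither $d$ nor $T$, the optimal cost is

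$$
\Lambda:=\frac1{\rho_0^2}\log\Big(1+\frac{\rho_0^2}{d\rho}\Big).\tag{1}
$$

This is a compound-interest formula. Finding a policy with margin of order $\rho$ consumes a total slack of order $1/\rho$, and the baseline supplies slack $d$ per episode. Above the critical lag, slack can be reinvested at rate $\rho_0^2$. Below it, reinvestment gains at most a constant factor.

**Table 1.** Regret under per-episode constraints, for $T\ge1/(d\rho)$. We omit the size of the MDP and logarithmic factors that, for given $\rho_0$, do not depend on $d$.

| Reference | Lag | Upper bound | Lower bound |
|---|---|---|---|
| Stradi et al. (2025) | $w=1$ | $\sqrt T/\min\{d,d^2\}$ | $\sqrt T/\rho$ |
| Zuo and Stradi (2026) | $w=1$ | $\sqrt T/\rho+1/(d\rho)$ | matching |
| **This paper** | $w\lesssim1/\rho_0^2$ | $\sqrt T/\rho+1/(d\rho)$ | matching |
| **This paper** | $w\gtrsim1/\rho_0^2$ | $\sqrt T/\rho+\Lambda$ | matching |
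| **This paper**, $\rho$ known | $w\gtrsim1/\rho^2$ | $\sqrt T/\rho+\log(1+\rho/d)/\rho^2$ | matching |

### 1.1 Original Contribution

- **Margin amplification.** We turn a baseline with margin $d$ into a randomized process whose margin grows geometrically until it is of order $\rho_0$ (Theorem 1).
- **Learning guarantees.** Our algorithm AMP-OPS attains regret $\widetilde O(\sqrt T/\rho+\Lambda)$ with adversarial losses, unknown transitions and bandit feedback. It is safe for every lag above $\widetilde O(1/\rho_0^2)$ (Theorem 2).
- **Matching lower bounds.** No lag permits a better rate, and lags below the critical order require $\Omega(1/(d\rho))$ regret (Theorem 3). For one constraint, we determine the critical lag in all parameters of the MDP, up to logarithmic factors (Corollary 1).
- **General model classes.** For an uninformative baseline, we identify the transition and the optimal growth rate exactly (Theorem 4). With stochastic losses, we convert guarantees on cumulative signed violation into exact feasibility of every episode's unconditional expected cost (Theorem 5).

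### 1.2 Related Work

Hard constraints with a known baseline were studied for stochastic losses by Liu et al. (2021), Bura et al. (2022) and Yu et al. (2025), and for adversarial losses by Stradi et al. (2025). All these bounds are polynomial in $1/d$. The closest work is that of Zuo and Stradi (2026). We use their baseline search and their analysis of the S-OPS algorithm as subroutines. Our lower bound adapts their idea of stopping the history when feasibility in a competing instance is lost.

Another line of work controls cumulative violation. Signed guarantees let unsafe episodes be offset by later ones, an issue raised by Efroni et al. (2020) and Müller et al. (2024). Knowledge of a Slater margin is a common assumption there (Ding et al., 2021; Wei et al., 2022). Conservative bandits constrain every prefix of the interaction, either with high probability or in expectation (Wu et al., 2016). Our constraints concern each episode separately.

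Hiding exploration inside an expectation is central to incentivized exploration (Kremer et al., 2014; Mansour et al., 2020). In particular, Sellke and Slivkins (2023) grow an exploration probability exponentially, using the gains from runs that have already explored. We borrow this idea. Their constraints average over a known prior, whereas ours must hold in every environment and under lagged conditioning. Our restart schedules are forms of reservoir sampling (Vitter, 1985).

## 2 Preliminaries

We use the loop-free CMDP model of Zuo and Stradi (2026). The finite state space $X$ has $L+1$ layers, the action space $A$ is finite, and the transition kernel is unknown. A Markov policy $\pi$ has state–action occupancy measure $q^\pi$. The cost matrices $G_t\in[0,1]^{|X\times A|\times m}$ are i.i.d. with unknown mean $G$, and the thresholds $\alpha\in[0,L]^m$ are known.

In episode $t\le T$, an adversary chooses $\ell_t\in[0,1]^{X\times A}$ based on the past. The learner draws a fresh random seed and selects a Markov policy $\pi_t$. It observes the trajectory, together with the losses and costs along it. Let $\mathcal F_t$ be generated by the seeds, observations and loss vectors of the first $t$ episodes. For $t\le0$, $\mathcal F_t$ is trivial.

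Vector inequalities are coordinatewise, and scalars stand for constant vectors. The *excess cost* of a policy and the Slater margin are

$$
c(\pi)=G^\top q^\pi-\alpha,\qquad \rho=\max_\pi\min_i\,(-c_i(\pi)).
$$

With $q_t=\mathbb E[q^{\pi_t}\mid\mathcal F_{t-1}]$, the regret is

$$
R_T=\max_{\pi:\,c(\pi)\le0}\ \sum_{t=1}^T\ell_t^\top(q_t-q^\pi).
$$

### 2.1 Online CMDPs with Lagged Constraints

**Assumption 1.** The learner knows a Markov policy $\pi^\diamond$ and numbers $0<d\le\rho_0$ such that $c(\pi^\diamond)\le-d$ and $\rho_0\le\rho$.

The learner is not told which policy attains margin $\rho_0$.

**Definition 1.** An algorithm is *$(w,\delta)$-safe* on an instance if, with probability at least $1-\delta$,

$$
\mathbb E[c(\pi_t)\mid\mathcal F_{t-w}]\le0\qquad\text{for every }t\le T.
$$

For $w=1$, this is the hard constraint $G^\top q_t\le\alpha$. For $w\ge T$, it says that $\mathbb E\,c(\pi_t)\le0$ for every $t$, with no failure probability. For $w>1$, an observer with an up-to-date history may see that the next episode is infeasible. The lower bound of Zuo and Stradi (2026) shows that this cannot be avoided if their rate is to be improved.

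The notation $\widetilde O$ hides polylogarithmic factors in $T,m,|X|,|A|,1/\delta$ and $L/\rho_0$. For given $\rho_0$, it hides no dependence on $d$. From (1),

$$
\frac{\log2}{\rho_0\rho}\le\Lambda\le\frac1{d\rho}.\tag{2}
$$

### 2.2 Two Subroutines

**Fact 1** (Zuo and Stradi, 2026, Theorem 1). *Suppose S-OPS is given a Markov policy and valid cost upper bounds with margin $a>0$. With probability at least $1-\delta$, it has $G^\top q_t\le\alpha$ for all $t\le T$, and*

$$
R_T\le\widetilde O\big((L^2|X|\sqrt{|A|T}+L|X|^3|A|)/a\big).
$$

Their *baseline search* takes an input margin $a$. At each step, its past data determine a probability $\lambda$ and a policy $\widehat\pi$. It executes the baseline with probability $\lambda$, and $\widehat\pi$ otherwise. It ignores all losses and everything observed in baseline episodes.

**Fact 2** (Zuo and Stradi, 2026, Theorem 3 and Lemmas D.2–D.3). *There is $Q_0=\widetilde O(L^2|X|^2|A|/\rho)$, independent of $a$, such that the following holds with probability at least $1-\delta$. Every step of the search satisfies $-\lambda a+(1-\lambda)c(\widehat\pi)\le0$. The search stops within $Q_0/a$ steps, and returns a Markov policy with valid cost upper bounds of margin at least $\rho/2$.*

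Since baseline episodes are ignored, Fact 2 holds for every $a<\rho/2$ *whatever is executed in those episodes*. Indeed, the search behaves as if its baseline were a maximum-margin policy with stated margin $a$. The returned policy is then not the baseline, because its stated margin exceeds $a$.

## 3 Amplifying the Safety Margin

A learner that tries only to minimize its costs is unsafe at first and safe later. After about $1/\rho_0^2$ episodes, it has generated more slack than it has consumed. If it starts at a random time, the cost of a given episode averages over its possible ages. The possibility that it started long ago then pays for a larger probability of starting now.

### 3.1 The Amplifier

A *pilot* of length $n$ is a learning algorithm that starts without data, runs for $n$ episodes, and ignores the adversarial losses. Let $v_j\in\mathbb R^m$ be its expected excess cost in its $j$-th episode.

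**Algorithm 1: Amplifier.** The inputs are a pilot, $\gamma\in(0,1)$ and $D>0$. Let $x_k=1/(1+D\gamma^k)$. At the $k$-th call:

1. With probability $h_k=(1-\gamma)x_k$, independently of the past, discard the current pilot, if any, and start a new one.
2. If there is a pilot that has played fewer than $n$ episodes, play its next episode. Otherwise, execute $\pi^\diamond$.

**Lemma 3.1.** *Let $k'=\min\{k,n\}$. The policy $\pi$ executed at call $k$ depends only on the randomness of calls $k-k'+1,\dots,k$, and*

$$
\mathbb E\,c(\pi)=x_k(1-\gamma)\sum_{j=1}^{k'}\gamma^{j-1}v_j+\big(1-x_k(1-\gamma^{k'})\big)\,c(\pi^\diamond).\tag{3}
$$

*Proof.* Call $k$ is the $j$-th episode of a pilot, for $j\le k'$, exactly when the latest restart occurred at call $k-j+1$. If there is no such $j$, the baseline is executed. This proves the first claim.

A direct calculation gives $1-h_u=\gamma x_u/x_{u-1}$. The probability of age $j$ is therefore

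$$
h_{k-j+1}\prod_{u=k-j+2}^k(1-h_u)=x_k(1-\gamma)\gamma^{j-1}.
$$

The restart coins are independent of the pilot's own randomness and observations, so (3) follows. ∎

### 3.2 Margin Guarantee

Call a pilot of length $n\ge2$ *good* if

$$
\sum_{j=1}^kv_j\le-k\rho_0+\frac{n\rho_0}4\qquad\text{for every }k\le n.\tag{4}
$$

**Theorem 1 (Margin amplification).** *Run Algorithm 1 with a good pilot, $\gamma=e^{-1/n}$ and $D=8\rho_0/d$. The policy $\pi$ executed at call $k$ satisfies*

$$
\mathbb E\,c(\pi)\le-\frac{\rho_0x_k}3\le-\frac1{48}\min\{\rho_0,\ d\,e^{k/n}\}.
$$

*The same bound holds conditionally on the randomness of the first $k-n$ calls.*

*Proof.* By summation by parts, $\sum_{j\le k'}\gamma^{j-1}(v_j+\rho_0)$ is a convex combination of prefix sums of $v_j+\rho_0$. By (4), it is at most $n\rho_0/4$. Since $1-\gamma\le1/n$,

$$
(1-\gamma)\sum_{j\le k'}\gamma^{j-1}v_j\le\rho_0\big(\gamma^{k'}-3/4\big).
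$$

If $k\ge n$, the right side is $\rho_0(1/e-3/4)\le-\rho_0/3$, and (3) gives the first inequality.

If $k<n$, then $x_k\le e/D\le0.34\,d/\rho_0$. Hence (3) is at most

$$
x_k\rho_0/4-(1-x_k)d\le-d/2\le-\rho_0x_k/3.
$$

The second inequality follows from $x_k\ge\frac12\min\{1,e^{k/n}/D\}$. The conditional statement follows from Lemma 3.1. ∎

Good pilots can be built from unconstrained no-regret learners. Appendix A proves the following lemma.

**Lemma 3.2.** *There is a pilot of length $n=\widetilde O(L|X|^3|A|/\rho_0^2)$ that is good on every CMDP with $\rho\ge\rho_0$. Its length does not depend on $d$, $T$ or $\delta$.*

**Remark 1 (Populations).** Suppose $M$ systems, with possibly different CMDPs satisfying Assumption 1, run independent amplifiers. At call $k$, each coordinate of a system's excess cost has mean at most $-\rho_0x_k/3$, range at most $L$, and variance at most $L^2x_k$. Also, $x_k\ge d/(9\rho_0)$.

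By Bernstein's inequality, a population of order $L^2\log(mT/\delta)/(d\rho_0)$ suffices for the average excess cost of the *executed* policies to be nonpositive at all $T$ calls, with probability $1-\delta$. Thus the amplifier satisfies a hard constraint at the level of a large population.

## 4 AMP-OPS: Learning with an Amplified Baseline

The amplifier provides slack, but no fixed policy that is known to be safe. To obtain one, we use the amplifier in place of the baseline in the search of Fact 2. Since $\rho$ is unknown, we restart the search whenever the margin has grown by a factor $e$.

Let $n$ be the length of a good pilot, and set

$$
\varepsilon=\frac LT,\qquad\delta'=\frac\delta{4T^2},\qquad J=\Big\lceil\log\frac{\rho_0}d\Big\rceil,\qquad d_j=\frac1{48}\min\{\rho_0,de^j\}.
$$

**Algorithm 2: AMP-OPS.** Maintain one amplifier with the parameters of Theorem 1. Stage $j\in\{0,\dots,J\}$ begins once it has been called $jn$ times. Stage $J$ has no time limit.

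1. At the start of stage $j$, discard any unfinished search. If $d_j\ge2\varepsilon$, start a search with thresholds $\alpha-\varepsilon$, input margin $d_j-\varepsilon$ and confidence parameter $\delta'$.
2. In odd episodes, and in stages without a search, call the amplifier.
3. In the other episodes, take one search step. If the search requests its baseline, call the amplifier.
4. When a search returns a new policy and cost bounds, stop the stages. Run S-OPS for the remaining episodes with this input, thresholds $\alpha-\varepsilon$ and confidence parameter $\delta'$. If the search instead returns its baseline, execute $\pi^\diamond$ from then on.

Reserving the odd episodes ensures that the amplifier forgets its past within $2n$ episodes. The slack $\varepsilon$ pays for the rare failures of the subroutines.

## 5 Theoretical Guarantees

### 5.1 Main Result

**Theorem 2 (Regret and safety).** *Suppose Assumption 1 holds and $\delta\in(0,1)$. With the pilot of Lemma 3.2, AMP-OPS has the following properties.*

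*(i) It is $(w,\delta)$-safe for every $w\ge2n$. Moreover, $\mathbb E\,c(\pi_t)\le0$ for every $t\le T$.*

*(ii) In expectation, and also with probability at least $1-\delta$,*

$$
R_T\le\widetilde O\left(\frac{L^2|X|\sqrt{|A|T}}\rho+\frac{L^2|X|^3|A|}{\rho_0^2}\log\Big(1+\frac{\rho_0^2}{d\rho}\Big)\right).
$$

*(iii) Its violation of the lag-one constraints satisfies*

$$
\mathbb E\sum_{t=1}^T\max_i\big[(G^\top q_t-\alpha)_i\big]_+\le\widetilde O\big(L^2|X|^3|A|/\rho_0^2\big).
$$

Part (ii) is the bound of Zuo and Stradi (2026, Theorem 2), with the same size factors and with $1/(d\rho)$ replaced by $\Lambda$. For known $\rho$, the regret remains $\widetilde O(\sqrt T/\rho)$ down to $d=\rho e^{-\rho\sqrt T}$. With lag one, that rate requires $d\gtrsim1/\sqrt T$. Part (iii) shows that the violation visible to an up-to-date observer stays bounded as $d\to0$.

**Remark 2.** For every $w\ge1$, expected regret $\widetilde O(\sqrt T/\rho+1/(d\rho))$ is attainable with $(w,\delta)$-safety. If $d\ge2\varepsilon$, run the algorithm of Zuo and Stradi (2026) with thresholds $\alpha-\varepsilon$ and confidence parameter $\delta'$, and apply Lemma B.1. Otherwise, always executing the baseline meets the bound.

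### 5.2 Proof Overview

The search never sees the amplifier's data. We can therefore condition on the entire search and apply Theorem 1 to each call. Under lagged conditioning, a call in stage $j$ is then as safe as a fixed policy with margin $d_j$.

The search in stage $j$ needs $O(Q_0/d_j)$ steps. It succeeds once this number fits within a stage, which takes logarithmically many stages. The full proof is in Appendix B.

## 6 Regret Lower Bound

**Theorem 3 (Lower bounds).** *Let $0<d\le\rho_0\le\rho\le1/8$, $\delta\le1/16$, $w\ge1$ and $N\ge32$. Consider an algorithm that is $(w,\delta)$-safe on all instances with $L=m=1$ and $|A|=2N+1$ that satisfy Assumption 1 with parameters $d,\rho_0$. Let $\mathcal R$ be its worst-case expected regret over those with Slater margin $\rho$.*

*(i) If $T\ge1/\rho^2$, then $\mathcal R\ge\sqrt T/(80\rho)$.*

*(ii) If $d\le\rho/64$, then $\mathcal R=\Omega(\min\{T,N\Lambda\})$.*

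*(iii) If $d\le\rho/64$ and $w\le1+N/(960\rho_0^2)$, then $\mathcal R=\Omega(\min\{T,N/(d\rho)\})$.*

*The constants are universal, and the hard instances have fixed losses.*

When $d>\rho/64$ and $T\ge1/\rho^2$, the term $\sqrt T/\rho$ dominates $1/(d\rho)$ up to a constant. Theorems 2 and 3 and Remark 2 therefore establish our rows of Table 1.

Both ingredients of the exponential improvement are necessary. By (iii), knowing $\rho$ does not help at short lags. By (ii) with $\rho_0=d$, a long lag does not help without information about $\rho$.

The proof of (ii) and (iii) rests on a renewal inequality. Until the learner has identified the instance, its exploration probabilities satisfy

$$
p_t\lesssim\frac d{\rho_0}+\frac{\rho_0^2}N\sum_{t-w<s<t}p_s.
$$

If $w\rho_0^2/N$ is small, $p_t$ remains of order $d/\rho_0$. For any $w$, it grows at exponential rate at most $O(\rho_0^2/N)$. Appendix C gives the proof, and Appendix D deduces the following corollary.

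**Corollary 1 (The critical lag).** *Consider CMDPs with one constraint, independent costs across steps, at most $S\ge32$ states per layer, $|A|\ge2$ and $L\ge4\lceil\log_2S\rceil$. Let $64d\le\rho\le L/24$, and put $w^\star=L^3S|A|/\rho_0^2$. For $\delta\le1/16$, the worst-case expected regret of a $(w,\delta)$-safe algorithm is*

- *$\Omega(L\min\{T,\ L^3S|A|/(d\rho)\})$ if $w$ is at most a small constant times $w^\star$;*
- *$\Omega(L\min\{T,\ w^\star\log(1+\rho_0^2/(d\rho))\})$ for every $w$.*

*Conversely, with a suitable pilot, AMP-OPS is safe for all lags above $\widetilde O(w^\star)$. Its expected regret is at most $\widetilde O(Lw^\star)\log(\rho_0/d)$ plus terms that do not depend on $d$.*

Thus the critical lag and the coefficient of $\log(1/d)$ are tight in all parameters, up to logarithmic factors. We do not claim that the other size factors in Theorem 2 are optimal.

## 7 General Model Classes

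Lemma 3.1 and Theorem 1 do not use the MDP structure. Consider any class of environments in which a decision $\pi$ has excess cost $c(\pi)\in[-1,1]^m$ and produces a fresh observation. The law of that observation depends only on $\pi$ and the environment. The proofs for this section are in Appendix E.

### 7.1 The Exact Transition

Suppose the baseline is an *opt-out* decision, with excess cost exactly $-d$ and no observation. The other decisions do not depend on $d$. Consider algorithms that are $(w,0)$-safe over an infinite horizon in every environment of the class. Let $\tau_w(d)$ be the earliest episode by which such an algorithm can have made a non-baseline decision with probability at least $1/2$.

For $\gamma\in(0,1]$, define

$$
V_w(\gamma)=\inf_{\text{pilots}}\ \sup_{\text{environments},\,i}\ \sum_{j=1}^w\gamma^{j-1}v_{j,i}.
$$

The infimum is over pilots of length $w$ whose first decision is not the baseline. In this definition, later opt-outs are charged zero.

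**Theorem 4 (Exact growth rate).** *Fix the class and $w$, and let $d\to0$.*

*(i) If $V_w(1)>0$, then $\tau_w(d)=\Theta(1/d)$.*

*(ii) If $V_w(1)<0$, then $\gamma_w:=\inf\{\gamma:V_w(\gamma)\le0\}<1$, and*

$$
\frac{\tau_w(d)}{\log(1/d)}\longrightarrow\frac1{\log(1/\gamma_w)}.
$$

*Algorithm 1 attains this limit, which is read as zero if $\gamma_w=0$.*

A pilot can opt out of extra episodes, so $V_w(1)$ is nonincreasing in $w$. The critical lag is therefore the break-even time of learning from scratch. Only lags with $V_w(1)=0$ are left unclassified.

### 7.2 From Cumulative to Per-Episode Constraints

Now let the losses be stochastic, with means in $[0,1]$, and let the baseline be any decision with margin $d$. Regret is measured against the best feasible mixture of decisions.

**Theorem 5 (Black-box reduction).** *Let $\kappa\ge1$ and $d\le\rho_0\le1$. Suppose two learners satisfy the following bounds over their first $k$ episodes, for every $k$.*

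- *The expected regret and expected cumulative excess cost of $\mathcal A$ are at most $\sqrt{\kappa k}$.*
- *The expected cumulative excess cost of $\mathcal A'$ is at most $\sqrt{\kappa k}-k\rho_0$.*

*Then there is an algorithm with $\mathbb E\,c(\pi_t)\le0$ for every $t$ and*

$$
\mathbb ER_T\le\frac{14\sqrt{\kappa T}}{\rho_0}+O\Big(\frac\kappa{\rho_0^2}\log\frac{8\rho_0}d\Big).
$$

The hypotheses allow cancellation across episodes, as do the usual guarantees for primal–dual methods. The second one is the violation guarantee of the first, with thresholds lowered by $\rho_0$. The reduction needs no confidence sets or pessimistic cost estimates.

## A Proof of Lemma 3.2

We use the standard reduction from zero-sum games to no-regret learning (Freund and Schapire, 1999).

Run S-OPS for $n$ episodes with confidence parameter $1/n$ and one dummy constraint of cost zero and threshold $L$. By Fact 1, it is an unconstrained learner with expected regret at most

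$$
\mathrm{Reg}(n)=\widetilde O\big(L|X|\sqrt{|A|n}+|X|^3|A|\big).
$$

The same bound holds on every prefix, because the adversary may set all later losses to zero.

Let $\widehat c_j\in[-L,L]^m$ be the observed total costs of episode $j$, minus $\alpha$. Let $\mu_j$ be the distribution over constraints produced by Hedge from the gains $\widehat c_1,\dots,\widehat c_{j-1}$. Give S-OPS the loss vector $G_j\mu_j$. This vector has entries in $[0,1]$ and is observed along the trajectory. Given the past, it is independent of the current policy draw and transitions.

Comparison with a maximum-margin policy gives, for $k\le n$,

$$
\mathbb E\sum_{j\le k}\mu_j^\top\widehat c_j=\mathbb E\sum_{j\le k}\mu_j^\top c(\pi_j)\le-k\rho+\mathrm{Reg}(n).
$$

Hedge has regret $O(L\sqrt{n\log m})$ on every prefix. Therefore

$$
\sum_{j\le k}v_j\le-k\rho_0+\mathrm{Reg}(n)+O(L\sqrt{n\log m}).
$$

Condition (4) holds for some $n=\widetilde O(L^2|X|^2|A|/\rho_0^2+|X|^3|A|/\rho_0)$. Since $\rho_0\le L\le|X|$, this proves the lemma. ∎

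Any learner with a regret guarantee against adaptive losses can replace S-OPS here. See Li and Tsuchiya (2026) and Zhang (2026) for recent improvements to the unconstrained rate.

## B Proof of Theorem 2

**Lemma B.1.** *Let $\mathbb P(\mathcal B)\le\delta/(2T)$. For $t$ in a deterministic set of episodes, let $Y_t\le L$ be bounded random vectors with $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le-\varepsilon$ outside $\mathcal B$. With probability at least $1-\delta$, we have $\mathbb E[Y_t\mid\mathcal F_s]\le0$ for all these $t$ and all $s<t$.*

*Proof.* We have $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le-\varepsilon+2L\mathbf 1_{\mathcal B}$. Hence

$$
\mathbb E[Y_t\mid\mathcal F_s]\le-L/T+2L\,\mathbb P(\mathcal B\mid\mathcal F_s).
$$

By Doob's maximal inequality, the martingale $\mathbb P(\mathcal B\mid\mathcal F_s)$ ever exceeds $1/(2T)$ with probability at most $2T\,\mathbb P(\mathcal B)\le\delta$. ∎

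**The failure event.** Whenever a search is started, $2\varepsilon\le d_j\le\rho/48$. The tightened problem has Slater margin $\rho-\varepsilon\ge\rho/2$, and the input margin is below $(\rho-\varepsilon)/2$. Thus Fact 2 applies.

Let $\mathcal B$ be the event that a search or the final run of S-OPS fails its guarantee. At most $T$ searches are started, and S-OPS has valid input if none fails. Hence $\mathbb P(\mathcal B)\le(T+1)\delta'\le\delta/(2T)$.

**Replacing the amplifier by its margin.** Define $Y_t=-d_j$ if episode $t$ calls the amplifier in stage $j$. Otherwise, define $Y_t=c(\pi_t)$. We claim that, for $w\ge2n$,

$$
\mathbb E[c(\pi_t)\mid\mathcal F_{t-w}]\le\mathbb E[Y_t\mid\mathcal F_{t-w}].\tag{5}
$$

Realize the interaction using independent sources of randomness. The $k$-th amplifier call uses a variable $\omega_k$ to generate its coin, pilot randomness, trajectory and costs, and the $\omega_k$ are independent. The searches, the final run of S-OPS and the adversary have their own sources.

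The searches ignore losses and amplifier data. Their sources therefore determine the stages and the times of all amplifier calls.

Condition on every source other than $(\omega_k)$, and on those $\omega_k$ used by the end of episode $t-w$. This determines the history up to $t-w$ and leaves the law of the later $\omega_k$ unchanged.

Suppose episode $t$ makes call $k$ in stage $j$, so that $k>jn$. All earlier odd episodes also made calls. Thus the last $\min\{k,n\}$ calls all occur after episode $t-w$. By Lemma 3.1 and Theorem 1, the conditional mean of $c(\pi_t)$ is at most $-d_j$. The tower property gives (5).

**Safety.** The stages with $d_j<2\varepsilon$ occupy a deterministic initial set of episodes, in which $Y_t<0$ surely.

For every later episode, $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le-\varepsilon$ outside $\mathcal B$. For a reserved amplifier call, this follows from $d_j\ge2\varepsilon$. For S-OPS, it follows from Fact 1. For a search step, Fact 2 gives

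$$
-\lambda(d_j-\varepsilon)+(1-\lambda)(c(\widehat\pi)+\varepsilon)\le0,
$$

which rearranges to the required inequality.

Lemma B.1 and (5) prove $(w,\delta)$-safety. Taking $w\ge\max\{2n,T\}$ gives $\mathbb E\,c(\pi_t)\le0$. This proves (i).

**Duration of the stages.** Choose $Q=\widetilde O(L^2|X|^2|A|/\rho)$, with $Q\ge2L$, so that outside $\mathcal B$ a search in stage $j$ needs at most $Q/d_j$ steps. A completed stage $j<J$ has between $n$ and $2n$ episodes. In particular, it has at least $n/3$ even episodes.

Let $j^\star$ be the first $j\le J$ with $Q/d_j\le n/3$, or $J$ if there is none. Outside $\mathcal B$, the number $\tau$ of episodes spent in the stages satisfies

$$
\tau\le2nj^\star+2Q/d_{j^\star}.
$$

This also holds if stage $j^\star$ has no search, since then $Q/d_{j^\star}\ge T$. We bound the right side in three cases.

- If $J=0$, then $\tau\le96Q/\rho_0$.
- If $j^\star=0<J$, then $\tau\le96Q/d$ and $Q/(nd)\le1/144$.
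- If $j^\star\ge1$, minimality gives $e^{j^\star-1}<144Q/(nd)$, so $j^\star=O(\log(1+Q/(nd)))$. Also, $Q/d_{j^\star}\le\max\{n/3,48Q/\rho_0\}$.

In every case,

$$
\tau=O\Big(n\log\Big(1+\frac Q{nd}\Big)+\frac Q{\rho_0}\Big).\tag{6}
$$

The expression in (6) increases with both $n$ and $Q$. Choose $\kappa=\widetilde O(L|X|^3|A|)$ with $n\le\kappa/\rho_0^2$ and $Q\le\kappa/\rho$. By (2), $\tau=O(\kappa\Lambda)$.

**Regret.** The stages contribute at most $L\tau$. Suppose S-OPS is started. Mix any feasible comparator with a maximum-margin occupancy, giving the latter weight $\varepsilon/\rho$. The mixture is feasible for thresholds $\alpha-\varepsilon$, and its total loss is larger by at most $LT\varepsilon/\rho=L^2/\rho$.

Outside $\mathcal B$, S-OPS receives margin at least $\rho/4$. Fact 1 gives

$$
R_T\le L\tau+\frac{L^2}\rho+\widetilde O\Big(\frac{L^2|X|\sqrt{|A|T}+L|X|^3|A|}\rho\Big).
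$$

By (2) and $\rho_0\le L$, this is the bound in (ii). The event $\mathcal B$ adds at most $LT\,\mathbb P(\mathcal B)\le L$ to the expectation.

**Lag-one violation.** For every $t$, we have $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le L\mathbf 1_{\mathcal B}$. The difference $c(\pi_t)-Y_t$ vanishes unless the amplifier is called. At call $k$ in stage $j$, it is at most

$$
d_j+L\mathbf 1\{\text{a pilot is played}\}.
$$

Given the schedule of calls, this nonnegative quantity has mean at most $\rho_0x_k/3+Lx_k\le2Lx_k$.

Outside $\mathcal B$, there are at most $nJ+96Q/\rho_0$ calls. Moreover,

$$
\sum_{k\le nJ}x_k\le\frac{e^J}{D(1-\gamma)}\le n.
$$

The expected violation is therefore $O(L(n+Q/\rho_0))$, which proves (iii). ∎

## C Proof of Theorem 3

All instances are bandits with Bernoulli costs and threshold $1/2$. Action $0$ is the baseline and has excess cost $-d$. We write $a_t$ for the action played in episode $t$.

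### C.1 The Learning Term

A lagged constraint can be met through rare events, which a two-point total variation argument does not control. We compare three instances instead.

Choose $\theta$ with $\tanh\theta=1/\sqrt T$. In instance $j\in\{0,1,2\}$, action $1$ has loss zero and excess cost $\epsilon_j=\frac12\tanh(j\theta)$. All other actions have loss one. Actions other than $0$ and $1$ have excess cost $-\rho$.

Let $W$ count the episodes with $a_t\ne1$, and put $z=T\epsilon_1/\rho=\sqrt T/(2\rho)$. The optimal feasible loss per episode in instance $j$ is $\epsilon_j/(\epsilon_j+\rho)$. Since $\epsilon_2\le2\epsilon_1$,

$$
\mathbb E_0W\le\mathcal R,\qquad\mathbb E_2W\le\mathcal R+2z.
$$

In instance $1$, the lagged constraint implies $\mathbb P_1(a_t\ne1\mid\mathcal F_{t-w})\ge\epsilon_1/(\epsilon_1+\rho)$. Since $\epsilon_1\le\rho/2$,

$$
\mathbb E_1W\ge(1-\delta)\tfrac23z\ge z/2.
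$$

Draw $T$ costs of action $1$ in advance, and let $f_j$ be their joint probability mass function in instance $j$. All other randomness has the same law in the three instances. Coding a cost as $y\in\{-1,1\}$, its probability is $e^{j\theta y}/(2\cosh j\theta)$. Hence

$$
f_1^2=(1+\tanh^2\theta)^Tf_0f_2\le e\,f_0f_2.
$$

By Cauchy–Schwarz,

$$
z^2/4\le(\mathbb E_1W)^2\le e\,\mathbb E_0W\,\mathbb E_2W\le e\,\mathcal R(\mathcal R+2z).
$$

This forces $\mathcal R\ge z/40$ and proves (i).

### C.2 The Renewal Inequality

Split the non-baseline actions into sets $I$ and $I'$ of size $N$. Actions in $I'$ have loss zero, and all others have loss one. Define the following instances.

- In $M_0$, actions in $I$ have excess cost $\rho_0$, and actions in $I'$ have excess cost $\rho$.
- For $i\in I$, $M_i$ is $M_0$ with the excess cost of $i$ changed to $-\rho_0$.
- For $k\in I'$, $M_{i,k}$ is $M_i$ with the excess cost of $k$ changed to $-\rho$.

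The instance $M_0$ is only a reference measure, and we assume no safety there. We use safety in the $M_i$, which have Slater margin $\rho_0$. We bound regret in the $M_{i,k}$, which have Slater margin $\rho$. The laws $\mathbb P_0,\mathbb P_i,\mathbb P_{i,k}$ are mutually absolutely continuous.

We use the chain rule for relative entropy and Pinsker's inequality (Lattimore and Szepesvári, 2020). For $0\le x\le1/8$, we have $\mathrm{kl}(\frac12+x,\frac12-x)\le12x^2$. Squared Hellinger distance is at most relative entropy, so every event $E$ satisfies $(\sqrt{\mu(E)}-\sqrt{\nu(E)})^2\le\mathrm{KL}(\mu\|\nu)$. Consequently,

$$
\mu(E)\le2\nu(E)+2\,\mathrm{KL}(\mu\|\nu),\qquad\nu(E)\le2\mu(E)+2\,\mathrm{KL}(\mu\|\nu).\tag{7}
$$

Call $i\in I$ *alive at $t$* if the lagged constraints, computed in $M_i$, hold for all episodes up to $t$. This is an $\mathcal F_{t-w}$-measurable event of $\mathbb P_i$-probability at least $1-\delta$. Let $\mathcal G_t$ be the event that at least $N/2$ indices are alive at $t$. These events decrease with $t$. Define

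$$
r=\frac{480\rho_0^2}N,\qquad p_t=\mathbb P_0(\mathcal G_t,\ a_t\in I),\qquad b_t=\frac{4d}{\rho_0}+r\sum_{t-w<s<t}p_s.
$$

Here and below, sums include only $s\ge1$.

**Lemma C.1.** *For every $t\le T$, we have $p_t\le b_t$.*

*Proof.* Write $\mathbb P^t$ for conditioning on $\mathcal F_{t-w}$. If $i$ is alive at $t$, then

$$
\rho_0\,\mathbb P_i^t(a_t\in I\setminus\{i\})+\rho\,\mathbb P_i^t(a_t\in I')\le d+\rho_0\,\mathbb P_i^t(a_t=i).\tag{8}
$$

In particular, $\mathbb P_i^t(a_t\in I)\le d/\rho_0+2\mathbb P_i^t(a_t=i)$.

On histories up to the choice of $a_t$, the relative entropy $\mathrm{KL}(\mathbb P_0^t\|\mathbb P_i^t)$ is at most

$$
K_{t,i}=12\rho_0^2\sum_{t-w<s<t}\mathbb P_0^t(a_s=i).
$$

By (7),

$$
\mathbb P_i^t(a_t=i)\le2\mathbb P_0^t(a_t=i)+2K_{t,i}.\tag{9}
$$

A second application of (7) gives, for every alive $i$,

$$
\mathbb P_0^t(a_t\in I)\le\frac{2d}{\rho_0}+8\mathbb P_0^t(a_t=i)+10K_{t,i}.
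$$

On $\mathcal G_t$, average over the alive indices. The middle term becomes at most $(16/N)\mathbb P_0^t(a_t\in I)$, and $16/N\le1/2$. Rearranging yields

$$
\mathbb P_0^t(a_t\in I)\le\frac{4d}{\rho_0}+r\sum_{t-w<s<t}\mathbb P_0^t(a_s\in I).
$$

Multiply by $\mathbf 1_{\mathcal G_t}$, take expectations under $\mathbb P_0$, and use $\mathcal G_t\subseteq\mathcal G_s$. ∎

### C.3 From Limited Exploration to Regret

**Lemma C.2.** *Let $1\le\tau\le T$ and $U=(\rho_0/\rho)\sum_{t\le\tau}b_t$. If $U\le\tau/8$ and $U\le10^{-4}N/\rho^2$, then $\mathcal R\ge\tau/8$.*

*Proof.* Put $\eta=1/40$, and write $\operatorname{avg}$ for a uniform average over indices.

**Most indices remain alive.** Let $\nu$ be the last $t\le\tau$ at which $\mathcal G_t$ holds, or zero if there is none. It is a stopping time, since $\{\nu\ge t\}=\mathcal G_t\in\mathcal F_{t-1}$ for $1\le t\le\tau$. On $\mathcal F_\nu$, the chain rule gives

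$$
\operatorname{avg}_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{12\rho_0^2}N\sum_{t\le\tau}p_t\le\frac{12\rho^2U}N\le12\cdot10^{-4}.
$$

Let $\Delta_i$ be the total variation distance between $\mathbb P_0$ and $\mathbb P_i$ on $\mathcal F_\nu$. Pinsker's and Jensen's inequalities give $\operatorname{avg}_i\Delta_i\le\eta$.

The event $\{\nu<\tau,\ i\text{ is not alive at }\nu+1\}$ belongs to $\mathcal F_\nu$. Its probability is at most $\delta$ under $\mathbb P_i$, hence at most $\delta+\Delta_i$ under $\mathbb P_0$. If $\nu<\tau$, more than half of these events occur. Thus $\mathbb P_0(\nu<\tau)\le2\delta+2\eta$, and

$$
\operatorname{avg}_i\mathbb P_i(\nu<\tau)\le2\delta+3\eta.
$$

**Likelihood ratios remain bounded.** Let $Z_s^i=d\mathbb P_i/d\mathbb P_0$ on $\mathcal F_s$, and let $H_i=\{\max_{s\le\nu}Z_s^i>2\}$. Stopping at the first crossing gives $\mathbb P_i(H_i)\ge2\mathbb P_0(H_i)$. Since $H_i\in\mathcal F_\nu$, it follows that $\mathbb P_i(H_i)\le2\Delta_i$.

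Define the decreasing events

$$
\mathcal G_t^i=\mathcal G_t\cap\{i\text{ is alive at }t\}\cap\Big\{\max_{s\le t-w}Z_s^i\le2\Big\}\in\mathcal F_{t-w}.
$$

The preceding bounds give

$$
\operatorname{avg}_i\mathbb P_i(\mathcal G_\tau^i)\ge1-3\delta-5\eta.\tag{10}
$$

**Few actions in $I'$ are played.** Changing measure on $\mathcal F_{t-w}$ and using (9),

$$
\mathbb P_i(\mathcal G_t^i,\ a_t=i)\le4\,\mathbb E_0\big[\mathbf 1_{\mathcal G_t}\big(\mathbb P_0^t(a_t=i)+K_{t,i}\big)\big].
$$

The average over $i$ is at most $4p_t/N+(r/10)\sum_{t-w<s<t}p_s\le b_t/4$. Since $d\le\rho_0b_t/4$, inequality (8) implies

$$
\operatorname{avg}_i\sum_{t\le\tau}\mathbb P_i(\mathcal G_t^i,\ a_t\in I')\le U.\tag{11}
$$

Let $E_i$ be the event that $\mathcal G_\tau^i$ holds and at most $\tau/2$ of the first $\tau$ actions lie in $I'$. By (10), (11) and Markov's inequality,

$$
\operatorname{avg}_i\mathbb P_i(E_i)\ge3/4-3\delta-5\eta.
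$$

**Transfer to $M_{i,k}$.** Stop the history at the last $t\le\tau$ for which $\mathcal G_t^i$ holds, or at zero if there is none. The stopped history determines $E_i$. By (11), its laws satisfy

$$
\operatorname{avg}_{i,k}\mathrm{KL}(\mathbb P_i\|\mathbb P_{i,k})\le12\rho^2U/N\le12\cdot10^{-4}.
$$

Pinsker's inequality now gives $\operatorname{avg}_{i,k}\mathbb P_{i,k}(E_i)\ge3/4-3\delta-6\eta\ge1/4$.

In $M_{i,k}$, action $k$ is feasible and has loss zero. The expected regret is therefore the expected number of actions outside $I'$. This is at least $\tau/8$ for some $i,k$. ∎

### C.4 The Two Exploration Terms

First, $\mathcal R\ge1/2$. Indeed, the law of $a_1$ is the same in all instances and must be feasible in $M_i$, so it gives probability at most $1/2$ to $I'$. This covers the cases in which $\tau$ below rounds to zero.

**Arbitrary lags.** Lemma C.1 and induction give $b_t\le(4d/\rho_0)(1+r)^{t-1}$. Put

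$$
y=\frac{\rho_0^2}{100\,d\rho},\qquad\tau=\min\Big\{T,\ \Big\lfloor\frac{\log(1+y)}r\Big\rfloor\Big\}.
$$

Then $(1+r)^\tau\le1+y$, and hence

$$
U\le\frac{4dy}{\rho r}=\frac N{12000\rho^2},\qquad U\le\frac{4d}\rho(1+y)\tau\le\Big(\frac1{16}+\frac1{25}\Big)\tau\le\frac\tau8.
$$

Lemma C.2 applies. By concavity, $\log(1+y)\ge\rho_0^2\Lambda/100$, which proves (ii).

**Short lags.** Under the condition in (iii), $r(w-1)\le1/2$. Induction gives $b_t\le8d/\rho_0$, so $U\le8d\tau/\rho\le\tau/8$. Lemma C.2 applies with

$$
\tau=\min\big\{T,\ \lfloor10^{-4}N/(8d\rho)\rfloor\big\}.
$$

This proves (iii). ∎

## D Proof of Corollary 1

**Lower bounds.** We embed the bandits of Appendix C.2 in an MDP, following the waiting construction of Domingues et al. (2021). Let $H=\lfloor L/2\rfloor$.

A deterministic tree of depth $\lceil\log_2S\rceil$ leads to $S-4$ parallel paths. On each path, one action continues along the path and every other action is a bandit arm. In layer $L-H-1$, all actions on these paths are arms. There are at least $(S-4)(|A|-1)L/4\ge65$ arms. We use $2N+1$ of them with $N=\Theta(LS|A|)$, and make any remaining arms copies of the baseline.

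An arm leads to one of four absorbing paths, indexed by its loss and its Bernoulli cost outcome. The path pays these two bits in each of the last $H$ steps. All other losses and costs are zero, and the threshold is $H/2$.

An episode reveals only the chosen arm and its outcome. The MDP is therefore the bandit with losses and excess costs multiplied by $H$. Apply Theorem 3 with margins $d/H$, $\rho_0/H$ and $\rho/H\le1/8$, and multiply the regret by $H$.

**Upper bound.** For every $n$, the algorithm of Zhang et al. (2024) has high-probability regret $\widetilde O(\sqrt{L^3S|A|n})$ in a stochastic episodic MDP. Run it with reward equal to one minus cost and with confidence parameter $1/n$. Its per-episode regret is nonnegative, so the expected bound holds on every prefix. It is thus a good pilot for some $n=\widetilde O(w^\star)$.

The argument in Appendix B applies to any good pilot, and gives $\tau=O(nJ+n+Q/\rho_0)$. This proves the claim. ∎

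For bandits with one constraint, MOSS has expected regret $O(\sqrt{|A|n})$ (Audibert and Bubeck, 2009). Using it as the pilot locates the critical lag at $\Theta(|A|/\rho_0^2)$ for $|A|\ge65$, with no logarithmic gap.

## E Proofs for General Model Classes

### E.1 Proof of Theorem 4

The function $V_w$ is $w^2$-Lipschitz. In particular, $V_w(1)<0$ implies $\gamma_w<1$.

**Lower bounds.** Fix a $(w,0)$-safe algorithm, and let $\sigma$ be its first non-baseline episode. Nothing is observed before $\sigma$, so $\sigma$ depends only on the learner's seeds. Conditioned on $\sigma=s$, episodes $s,\dots,s+w-1$ form a pilot. Let $v_j^{(s)}$ be its expected excess costs, with opt-outs charged zero.

Since $\{\sigma>t-w\}\in\mathcal F_{t-w}$, safety gives $\mathbb E[c(\pi_t)\mathbf 1\{\sigma>t-w\}]\le0$. Hence, in every environment,

$$
\sum_{j=1}^{\min\{w,t\}}\mathbb P(\sigma=t-j+1)\,v_j^{(t-j+1)}\le d.
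$$

Multiply by $\gamma^t$, with $\gamma<1$, and sum over $t$:

$$
\sum_{s\ge1}\gamma^s\,\mathbb P(\sigma=s)\sum_{j=1}^w\gamma^{j-1}v_j^{(s)}\le\frac d{1-\gamma}.
$$

After normalization, the outer sum is a mixture of pilots, which is itself a pilot. Thus $\mathbb E[\gamma^\sigma]\,V_w(\gamma)\le d/(1-\gamma)$. If $\mathbb P(\sigma\le\tau)\ge1/2$ and $V_w(\gamma)>0$, then

$$
\gamma^\tau\,V_w(\gamma)\le\frac{2d}{1-\gamma}.\tag{12}
$$

For fixed $\gamma<\gamma_w$, this gives $\tau\ge(\log(1/d)-O(1))/\log(1/\gamma)$. Letting $\gamma\uparrow\gamma_w$ proves the lower bound in (ii), which is trivial if $\gamma_w=0$.

If $V_w(1)>0$, choose $\tau_0\ge2$ such that $V_w(\gamma)\ge V_w(1)/2$ for $\gamma\ge1-1/\tau_0$. Substituting $\gamma=1-1/\max\{\tau,\tau_0\}$ in (12) gives $\max\{\tau,\tau_0\}\ge V_w(1)/(16d)$. This is the lower bound in (i).

**Upper bounds.** Making a fixed non-baseline decision with probability $d/2$, independently in each episode, is safe for every lag. Hence $\tau_w(d)=O(1/d)$.

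Now fix $\gamma<1$ with $V_w(\gamma)\le0$. Choose a pilot of length $w$ whose worst-case discounted cost is at most $d\gamma^w$. Charging its opt-outs their true cost only lowers this value. Run Algorithm 1 with $D=2/(d\gamma^w)$.

For $k<w$, we have $x_k\le d/2$, and (3) is at most $x_k-(1-x_k)d\le0$. For $k\ge w$, the baseline weight in (3) is at least $\gamma^w$, so (3) is again nonpositive. By Lemma 3.1, the algorithm is $(w,0)$-safe. Finally,

$$
\mathbb P(\sigma>k)=\prod_{u\le k}(1-h_u)=\gamma^kx_k/x_0\le\gamma^k(1+D).
$$

Thus $\tau_w(d)\le(\log(1/d)+O(1))/\log(1/\gamma)$. Taking the infimum over such $\gamma$ completes the proof. ∎

### E.2 Proof of Theorem 5

The learner $\mathcal A'$ satisfies (4) with $n=\lceil16\kappa/\rho_0^2\rceil$. It may use the losses, since they are now stochastic. First run the amplifier with this pilot for $k_0=\lceil n\log(8\rho_0/d)\rceil$ episodes. Every later call has $x_k\ge1/2$, and so has expected excess cost at most $-\rho_0/6$.

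Define a second process that runs $\mathcal A$, restarting it before its $k$-th call with probability $1/k$. Its latest restart is uniform on $\{1,\dots,k\}$, and so is its age. The expected regret and expected excess cost of its $k$-th call are therefore averages over the first $k$ episodes of $\mathcal A$. Both are at most $e_k=\sqrt{\kappa/k}$.

After episode $k_0$, interleave the two processes without sharing data. If the second process has been called $k-1$ times, call it with probability $\rho_0/(\rho_0+6e_k)$. Otherwise, call the amplifier.

This schedule is independent of the randomness of both processes. Given the schedule before an episode, that episode's expected excess cost is at most

$$
\frac{\rho_0}{\rho_0+6e_k}\,e_k-\frac{6e_k}{\rho_0+6e_k}\cdot\frac{\rho_0}6=0.
$$

The expected number of amplifier calls spent waiting for the $k$-th call of the second process is $6e_k/\rho_0$. Each has regret at most one. Hence

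$$
\mathbb ER_T\le k_0+\Big(1+\frac6{\rho_0}\Big)\sum_{k\le T}e_k\le k_0+\frac{14\sqrt{\kappa T}}{\rho_0}.\qquad∎
$$
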